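# Factor Augmented SGD with Drifting Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-augmented SGD (FSGD) trains a predictor on factors extracted from a $d$-dimensional stream by online PCA. Online PCA identifies a subspace, but the predictor needs coordinates in it. We ask how well these coordinates can be preserved when the loadings drift at speed $\delta$, and we determine the minimax answer up to constants. If the loadings do not spin inside their own span, the optimal prediction error is
$$d^{-1/2}+\delta^{2/3}+(\delta^6/d)^{1/13}.$$
Both drift terms are polynomially smaller than the $\delta^{1/3}$ rate for tracking a general subspace or minimizer. If labels stop and the noise is white, a frozen predictor can be kept accurate for order $\min\{\delta^{-2},d^{1/4}\delta^{-3/2}\}$ steps, and no longer. Our matching bounds also cover arbitrary spin, anisotropic noise and sparse labels. After a warm start, they are attained by a one-pass variant of FSGD with $O(dk)$ memory for $k$ factors.

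## 1 Introduction

Stochastic gradient descent (SGD) is a standard tool for learning from data streams, partly because it can follow a changing environment. For high-dimensional predictors with a factor structure, Li, Han and Yu (2026) introduced FSGD, which runs SGD on factors estimated by the algorithm of Oja (1982). They observed that updating the representation rotates the estimated factors and therefore moves the population minimizer. They bound this *minimizer shift* for fixed loadings, and remove it by eventually freezing the projection.

In this work, the loadings themselves move. A frozen projection can then lose the signal within order $1/\delta$ steps, so the representation must keep changing. This creates two difficulties.

First, tracking the subspace is not enough. A basis carried around a closed loop of subspaces returns rotated, even if it never turns inside the current subspace. This rotation is the *holonomy* of the loop. Loops that are too small to detect can add up to a large change of coordinates.

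Second, aligning each estimated basis to its predecessor accumulates errors. Long batches miss the small loops, while short batches create spurious ones from noise.

These difficulties lead to our question:

> *When the loadings drift, how much minimizer shift is unavoidable, and how long can unlabeled data keep a trained predictor valid?*

Our contributions are the following.

1. **FSGD with corrected alignment.** We interleave three Oja iterations and use their overlaps to correct the basis before Procrustes alignment. The resulting coordinates are much more stable than the subspace estimates (Proposition 3.1).

2. **Rates beyond the cube root.** We bound the error of FSGD for every label frequency (Theorem 3.4), and with no labels at all (Corollary 3.6).

3. **Matching lower bounds.** No procedure improves either rate, whatever its memory or running time (Theorem 4.1). There is no logarithmic gap.

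### 1.1 Related Works

**Tracking under drift.** For a minimizer moving by $\delta$ per step, optimally tuned SGD has error $\delta^{1/3}$ (Cutler et al., 2023). Sahu et al. (2026) and Khodadadian (2026) give recent lower bounds for unstructured drift. For a drifting principal subspace, Bienstock et al. (2022) establish a minimax rate that is also $\delta^{1/3}$ in our scaling, up to logarithms. Luo et al. (2026) bound the dynamic regret of Oja's algorithm. These subspace guarantees do not control the basis.

**Factor models.** Bates et al. (2013) study how much loading instability ordinary PCA tolerates. Local PCA recovers factors up to a time-dependent transformation (Su and Wang, 2017), and Cheung (2024) gives identifying conditions that remove it. For fixed loadings, Fan and Liao (2022) show that factor estimation does not require a consistent subspace estimate, and the $d^{-1/2}$ error floor appears in Fan and Gu (2024).

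**Alignment and holonomy.** Degenhart et al. (2020) keep a fixed brain–computer interface decoder usable by realigning factor loadings. Holonomy of subspaces is classical (Wilczek and Zee, 1984). Zhang (2026) analyzes its computation by successive alignments of noiseless subspaces. Sevetlidis and Pavlidis (2026) bound the accumulated error of estimated alignments for neural representations. To our knowledge, the minimax error of preserving factor coordinates under drift has not been determined.

**Techniques.** We use the graph coordinates of Huang et al. (2021) and the martingale approximation of Gordin (1969). Our correction is a matrix form of the attenuation correction of Spearman (1904) and of triple collocation (Stoffelen, 1998). Undersmoothing and random-sign mixtures come from quadratic functional estimation and testing (Bickel and Ritov, 1988; Ingster and Suslina, 2003).

**Notation.** We write $|\cdot|$ for the Euclidean and operator norms, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The set $\mathbb O_{d,k}$ consists of $d\times k$ matrices with orthonormal columns, $\mathbb O_k=\mathbb O_{k,k}$, and $\operatorname{dist}(Q,V)=|QQ^\top-VV^\top|$. The symmetric part, skew-symmetric part and orthogonal polar factor of a matrix are denoted by $\operatorname{sym}$, $\operatorname{skew}$ and $\operatorname{polar}$. The bound $\|X\|_{\psi_2}\le K$ means $\mathbb E\exp((v^\top X)^2/K^2)\le2$ for all unit $v$.

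Throughout, $k\ge2$, $d\ge2k$ and $K\ge2$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $k$, $K$, the fixed exponents in each statement, and the constants of the loss and parameter set.

## 2 Factor Augmented SGD under Drift

### 2.1 Drifting Factor Model

We observe
$$x_t=\sqrt d\,V_tf_t+u_t,\qquad t=1,2,\ldots,\tag{1}$$
where $V_t\in\mathbb O_{d,k}$. A label $y_t$ is revealed at every $\ell$-th step.

**Assumption 2.1 (Drift).** The loadings are samples of a deterministic Lipschitz path in $\mathbb O_{d,k}$ satisfying, almost everywhere,
$$|\dot V_t|\le\delta,\qquad |V_t^\top\dot V_t|\le\omega,$$
where $0<\delta\le1$ and $0\le\omega\le\delta$.

We call $\omega$ the *spin*. The choice $\omega=\delta$ allows every path of speed at most $\delta$. A velocity in a uniformly random direction has spin of order $\delta/\sqrt d$. The geodesic paths used in domain adaptation (Gopalan et al., 2011) have no spin.

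**Assumption 2.2 (Factors and noise).** The vectors $f_1,u_1,f_2,u_2,\ldots$ are independent, with $\psi_2$-norms at most $K$. For some unknown $\sigma\in[0,K]$ and a given $\tau\in[0,K^2]$,
$$\mathbb Ef_tf_t^\top\succeq K^{-1}I,\qquad \mathbb Eu_t=0,\qquad |\operatorname{Cov}(u_t)-\sigma^2I|\le\tau.$$

White noise corresponds to $\tau=0$, while $\tau=K^2$ places no further restriction on the noise. The laws may vary with $t$.

The unavoidable change of coordinates over $N$ steps will be
$$\Psi(N)=N\kappa+\Big(\frac{N^4\delta^6}{d}\Big)^{1/5},\qquad \kappa=\omega+\delta^2+\frac{\tau\delta}{d}.\tag{2}$$

### 2.2 Online PCA

Let $I_i=\{(i-1)m+1,\ldots,im\}$ be the $i$-th batch, and put $A_i=m^{-1}\sum_{t\in I_i}x_tx_t^\top$. From a warm start $Q_{-2}=Q_{-1}=Q_0$ with $\operatorname{dist}(Q_0,V_0)\le1/2$, set
$$Q_i=\mathrm{QR}\big[(I+A_i/d)\,Q_{i-3}\big].\tag{3}$$
The residues of $i$ modulo $3$ give three independent *chains*.

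Write $\bar V_i=V_{im}$, with $\bar V_i=V_0$ for $i<0$. Let $\mathcal F_i$ be generated by $(f_t,u_t)_{t\le im}$. Whenever $P_i=\bar V_i^\top Q_i$ is invertible, define
$$G_i=Q_iP_i^{-1}=\bar V_i+W_i,\qquad \bar V_i^\top W_i=0.$$
Three scales enter the analysis:
$$s=\frac1{\sqrt{md}},\qquad b=\frac1{m\sqrt d},\qquad a=\sqrt{\omega m}+\delta m+\frac\tau d+b.\tag{4}$$
Note that $s^2\le b\le a$.

**Lemma 2.3 (Expansion of the Oja update).** Suppose Assumptions 2.1 and 2.2 hold, and fix $p\ge2$. There are constants $m_0=m_0(k,K)$, $C_0>0$ and $a_0,\lambda\in(0,1)$ with the following property. Let $m\ge m_0$ and $a\le a_0$. Put $i_0=\lceil C_0\log(1/a)\rceil$, or $i_0=0$ if $Q_0=V_0$. Then there are matrices $\Xi_i,\rho_i$ and events $\mathcal G_i$, depending only on batches $i,i-3,\ldots$, such that:

1. $W_i=\Xi_i+\rho_i$ on $\mathcal G_i$, and $\mathbb P(\bigcup_{j\le i}\mathcal G_j^c)\lesssim ia^{p/4}$ for $i\ge0$.
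2. $\|\Xi_i\|_p\lesssim m^{-1/2}$, and $\|\rho_i\|_p\lesssim a$ for $i\ge i_0-2$.
3. For deterministic $M\in\mathbb R^{d\times k}$ and $0\le j\le i$,
$$\|M^\top\mathbb E[\Xi_i\mid\mathcal F_j]\|_p\lesssim\lambda^{i-j}s|M|.$$

Thus the stochastic error has size at most $m^{-1/2}$, but only $(md)^{-1/2}$ in any direction chosen by another chain.

### 2.3 Factor Augmented SGD

**Algorithm 1 (FSGD with corrected alignment).** The inputs are a batch size $m$, a step size $\eta$, a loss $l$ and a compact convex parameter set $\Theta$.

*Stage I: Initialization.* Obtain a warm start $Q_0$. Set $Z_0=Q_0$ and choose $\theta_1\in\Theta$.

*Stage II: Joint optimization.* For $i=1,2,\ldots$:

1. For each $t\in I_i$, estimate $\hat f_t=d^{-1/2}Z_{i-1}^\top x_t$. If $y_t$ is revealed, set
$$\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\eta\nabla_\theta l(\theta_t;\hat f_t,y_t)\big).$$
Otherwise set $\theta_{t+1}=\theta_t$.
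2. Compute $Q_i$ by (3).
3. Compute
$$C_i=\operatorname{sym}\big[Q_i^\top Q_{i-1}(Q_{i-2}^\top Q_{i-1})^{-1}Q_{i-2}^\top Q_i\big],\qquad Z_i'=Q_iC_i^{-1/2}.$$
Use $C_i=I$ if the expression is undefined or not positive definite.
4. Align: $Z_i=Z_i'\operatorname{polar}(Z_i'^\top Z_{i-1})$.

The product $A_iQ_{i-3}$ can be accumulated sample by sample. The representation therefore needs $O(dk)$ memory and $O(mdk+dk^2)$ time per batch.

Step 3 undoes an attenuation. Orthonormalizing $G_i$ shrinks its signal component by $(I+W_i^\top W_i)^{-1/2}$, and $W_i^\top W_i$ can be of order $1/m$, far above $b$. The matrix $C_i$ estimates $P_i^\top P_i$ using only products between different chains.

## 3 Convergence of FSGD

We first bound the motion of the coordinates.

**Proposition 3.1 (Stability of the coordinates).** Fix $q\ge2$ and $\gamma\ge1$, and assume the conditions of Lemma 2.3 with $p=\max\{8q,4\gamma\}$. For $i\ge i_0$ there are $\mathcal F_i$-measurable $R_i\in\mathbb O_k$ and decreasing events $\mathcal E_i\in\mathcal F_i$ such that
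$$\mathbb P(\mathcal E_i^c)\lesssim(i+1)a^\gamma,\tag{5}$$
$$\|(\hat f_t-R_if_t)\mathbf 1_{\mathcal E_i}\|_q\lesssim d^{-1/2}+a^2\qquad(t\in I_{i+1}),\tag{6}$$
$$\|R_{i+n}-R_i\|_q\lesssim na^2+\sqrt n\,b\qquad(n\ge1).\tag{7}$$
If $Q_0=V_0$, then $R_0=I$.

The subspace can move by $\delta m$ in one batch, yet this motion enters (7) only through its square. To balance (7) over $N$ observations, we use the batch size
$$m(N)=m_0\vee\lceil N\wedge m_*\rceil,\qquad m_*=\frac{\tau}{d\delta}\vee(N\delta^4d)^{-1/5}.\tag{8}$$

For the supervised result, let $(f_t,y_t)$ be i.i.d. and independent of the noise sequence. Following Li, Han and Yu (2026), define
$$L(\theta;R)=\mathbb E\,l(\theta;Rf,y),\qquad \theta^*(R)=\arg\min_{\theta\in\Theta}L(\theta;R).$$

**Assumption 3.2 (Strong convexity).** For every $R\in\mathbb O_k$, the function $L(\cdot\,;R)$ is $\mu$-strongly convex on $\Theta$.

**Assumption 3.3 (Gradient regularity).** We have $\|y\|_4\le L_0$. For all $\theta\in\Theta$ and all $f,f',y$,
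$$|\nabla_\theta l(\theta;f,y)|\le L_0(1+|f|+|y|)^2,$$
$$|\nabla_\theta l(\theta;f,y)-\nabla_\theta l(\theta;f',y)|\le L_0(1+|f|+|f'|+|y|)\,|f-f'|.$$

Least squares with $\|y\|_4<\infty$ satisfies both assumptions. Define
$$\epsilon_\ell=1\wedge\Big\{d^{-1/2}+(\ell\kappa)^{1/3}+\Big(\frac{\ell^4\delta^6}{d}\Big)^{1/13}\Big\},\qquad N_\ell=\lceil\ell/\epsilon_\ell^2\rceil.\tag{9}$$

**Theorem 3.4 (Moment convergence under drift).** Suppose Assumptions 2.1, 2.2, 3.2 and 3.3 hold, and fix $\gamma\ge1$. Run Algorithm 1 from a warm start with $m=m(N_\ell)$ and $\eta=\epsilon_\ell^2$. There are orthogonal matrices $R(t)$, measurable before time $t$, and a time $T_0\lesssim N_\ell\log(N_\ell d)$ such that
$$\|\theta_t-\theta^*(R(t))\|_2+\big\|1\wedge|\hat f_t-R(t)f_t|\big\|_2\lesssim\epsilon_\ell$$
for all $T_0\le t\le T_0+N_\ell\epsilon_\ell^{-\gamma}$.

**Remark 3.5.** For $\omega=\delta$, (9) reduces to the cube-root rate $1\wedge\{d^{-1/2}+(\ell\delta)^{1/3}\}$. For $\omega\le\delta^2$, $\ell=1$ and any $\tau$, there are three regimes.

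| Drift speed | Error |
|---|---|
| $\delta\le d^{-11/12}$ | $d^{-1/2}$ |
| $d^{-11/12}\le\delta\le d^{-3/8}$ | $(\delta^6/d)^{1/13}$ |
| $\delta\ge d^{-3/8}$ | $\delta^{2/3}$ |

For example, take $\delta=d^{-1/2}$ and $\omega=\delta/\sqrt d$. The error is then $d^{-4/13}$, against $d^{-1/6}$ for the cube-root rate.

We can also freeze the predictor and keep updating the projection. Starting from $Q_0=V_0$ represents a system that has been calibrated at time zero.

**Corollary 3.6 (Frozen predictor).** Suppose Assumptions 2.1 and 2.2 hold. Run Algorithm 1 without labels, with $Q_0=V_0$ and $m=m(T)$. For fixed $q\ge2$ and all $t\le T$,
$$\big\|1\wedge|\hat f_t-f_t|\big\|_q\lesssim d^{-1/2}+\Psi(T).$$

No unknown rotation appears here, so the bound transfers to every fixed Lipschitz predictor.

## 4 Minimax Optimality

Consider the linear model $y_t=\theta^\top f_t+\varepsilon_t$, with $|\theta|\le1$, i.i.d. factors and independent standard Gaussian $\varepsilon_t$. Let $\mathcal P$ be the class of such models satisfying Assumptions 2.1 and 2.2. Define
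$$\mathfrak R_\ell(T)=\inf_{\hat\psi}\sup_{\mathcal P}\ \mathbb E\big[1\wedge|\hat\psi-\theta^\top f_T|\big],$$
where $\hat\psi$ may use $x_1,\ldots,x_T$ and all labels revealed before $T$. Define $\mathfrak R_\infty(T)$ in the same way for a learner that receives no labels but knows $V_0$ and $\theta$.

**Theorem 4.1 (Minimax rates).** Uniformly in $d,\delta,\omega,\tau,\ell$ and $T$,
$$\mathfrak R_\infty(T)\asymp1\wedge\{d^{-1/2}+\Psi(T)\}\qquad(T\ge1),$$
$$\mathfrak R_\ell(T)\asymp\epsilon_\ell\qquad(T\ge CN_\ell\log(N_\ell d)).$$
Both lower bounds hold for Gaussian data, even when $V_0$ and $\theta$ are known.

**Remark 4.2.** For a small fixed tolerance and large $d$, the longest time for which a predictor can be maintained without labels has order
$$\min\Big\{\frac1\omega,\ \frac1{\delta^2},\ \frac d{\tau\delta},\ \frac{d^{1/4}}{\delta^{3/2}}\Big\}.$$
Each term corresponds to a way of hiding a rotation. The loadings can spin, complete a loop between two observations, follow loops masked by the noise covariance, or follow small loops in random directions.

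When the last term is the smallest, (8) gives $m\asymp(\delta^2d)^{-1/4}$ at this horizon. This is much shorter than the batch length $\delta^{-2/3}$ that is optimal for subspace tracking. The algorithm accepts a noisier subspace to obtain more accurate coordinates.

## 5 Conclusion

We have determined the cost of loading drift for factor-augmented learning. The cube-root cost of tracking is due to spin. Motion of the subspace affects prediction through its holonomy, a smaller effect that a streaming algorithm can control at the optimal rate.

## 6 Limitations

First, the number of factors is fixed and known, the factors are pervasive, and the tuning uses the drift parameters. We do not determine whether the uncorrected single-chain algorithm can attain the same rates.

Second, the lower bounds are worst-case statements. They use isotropic Gaussian factors, whereas a constant factor covariance with separated eigenvalues would help to anchor the coordinates. The $\delta^2$ term uses motion between observations, and the $\tau$ term uses a time-varying noise covariance. Narrower classes may admit faster rates.

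# Appendices

Appendix A collects the notation, and Appendix B contains all proofs.

## A Summary of Notation

| Symbol | Definition | Role |
|---|---|---|
| $\delta,\omega,\tau,\ell$ | Speed, spin, noise anisotropy, label spacing | Model |
| $m,\eta$ | Batch size, SGD step size | Algorithm |
| $Q_i,Z_i$ | Oja basis, corrected and aligned basis | Algorithm |
| $W_i,\Xi_i,\rho_i$ | Subspace error, its linear part, remainder | Analysis |
| $a,b,s$ | Scales in (4) | Analysis |
| $R_i$ | Rotation of the estimated coordinates | Analysis |
| $\Psi,\epsilon_\ell$ | Rates in (2) and (9) | Analysis |

## B Proofs

### B.1 Auxiliary Lemmas

**Lemma B.1 (Burkholder, 1973).** For $q\ge2$, real martingale differences satisfy $\|\sum_jM_j\|_q\le C_q(\sum_j\|M_j\|_q^2)^{1/2}$.

We apply this entrywise to $k\times k$ matrices.

**Lemma B.2.** Under Assumption 2.1, for $h\ge0$,
$$|V_{t+h}-V_t|\le\delta h,\qquad |V_t^\top V_{t+h}-I|\le\omega h+\delta^2h^2/2.$$

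*Proof.* The first bound is immediate. The second follows from
$$V_t^\top V_{t+h}-I=\int_t^{t+h}\big[V_z^\top\dot V_z+(V_t-V_z)^\top\dot V_z\big]\,dz.\qquad\square$$

**Lemma B.3 (Tuning).** Suppose $\epsilon\le1$ and $d^{-1/2}+\Psi(N)\le5\epsilon$. With $m=m(N)$ and $n=1+N/m$, we have $na^2+\sqrt n\,b\lesssim\epsilon$.

*Proof.* We have $n\lesssim N/m$ and $m\lesssim1+m_*$. Therefore
$$n(\omega m+\delta^2m^2)\lesssim N\omega+N\delta^2(1+m_*)\le\Psi(N).$$
If $m\ge m_*$, then
$$\frac{N\tau^2}{md^2}\le\frac{N\tau\delta}d,\qquad \sqrt{\frac Nm}\,b=\sqrt{\frac N{dm^3}}\le\Big(\frac{N^4\delta^6}d\Big)^{1/5}.$$
Otherwise $m\ge N$, and both left-hand sides are $O(d^{-1/2})$. Finally, $nb^2\lesssim\epsilon^2\le\epsilon$. $\square$

### B.2 Proof of Lemma 2.3

**Step 1: Decomposing the update.** Put $d'=d+\sigma^2$ and $\Pi_i=I-\bar V_i\bar V_i^\top$. The matrix $I+A_i/d$ is a positive multiple of
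$$I+(A_i-\sigma^2I)/d'=I+\bar V_iS_i\bar V_i^\top+\Delta_i+D_i,\tag{10}$$
where
$$S_i=\frac d{md'}\sum_{t\in I_i}f_tf_t^\top,$$
$$\Delta_i=\frac1{md'}\sum_{t\in I_i}\Big[\sqrt d\,(u_tf_t^\top\bar V_i^\top+\bar V_if_tu_t^\top)+u_tu_t^\top-\operatorname{Cov}(u_t)\Big].$$
The remainder $D_i$ comes from replacing $V_t$ by $\bar V_i$ and $\operatorname{Cov}(u_t)$ by $\sigma^2I$. Hence
$$|D_i|\le\tau/d+2\delta\sum_{t\in I_i}\big(|f_t|^2+d^{-1/2}|f_t||u_t|\big),$$
and $\|D_i\|_q\lesssim a$ for every fixed $q\ge2$.

For unit vectors $v,v'$, Lemma B.1 gives $\|v^\top\Delta_iv'\|_q\lesssim s$. If both vectors are orthogonal to $\bar V_i$, the terms containing $\sqrt d$ vanish and the bound improves to $s/\sqrt d$. Summing squares over coordinates, we obtain, for deterministic $d\times k$ matrices $M,M'$ of norm at most one,
$$\|M^\top\Delta_iM'\|_q\lesssim s,\qquad \|\Delta_iM\|_q\lesssim m^{-1/2},\qquad \|\Pi_i\Delta_i\Pi_iM\|_q\lesssim s.\tag{11}$$

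Let $H_i=I+S_i$, so that $|H_i^{-1}|\le1$. By Chebyshev's inequality, we can choose $m_0$ so that $S_i\succeq cI$ with probability at least $1/2$. Thus, for some constant $\lambda<1$,
$$\|H_i^{-1}\|_{2p}\le\lambda^3.\tag{12}$$

**Step 2: One iteration.** Suppose $W=W_{i-3}$ is defined, and put $w=|W|$ and $G=G_{i-3}$. Since $\bar V_i^\top W=(\bar V_i-\bar V_{i-3})^\top W$, we can write
$$G=\bar V_i+\Pi_iW+F,\qquad |F|\vee|\Pi_iG-W|\le3a(1+w).$$
Let $Y$ be the matrix (10) applied to $G$, and put $\xi_i=\Pi_i\Delta_i\bar V_i$. Then
$$\bar V_i^\top Y=H_i+\alpha_i,\qquad \Pi_iY=W+\xi_i+\chi_i,$$
where
$$\alpha_i=H_i\bar V_i^\top F+\bar V_i^\top(\Delta_i+D_i)G,$$
$$\chi_i=(\Pi_iG-W)+\Pi_i\Delta_i(\Pi_iW+F)+\Pi_iD_iG.$$
Conditionally on $\mathcal F_{i-1}$, (11) gives, for every fixed $q$,
$$\|\alpha_i\|_q\lesssim(a+s)(1+w),\qquad \|\chi_i\|_q\lesssim a(1+w)+sw.\tag{13}$$

Let $\mathcal G_i$ be the whole space for $i\le0$, and set
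$$\mathcal G_i=\mathcal G_{i-3}\cap\{w\le a^{-1/4}\}\cap\{|\alpha_i|\le1/2\}.$$
On $\mathcal G_i$, the matrix $W_i=(W+\xi_i+\chi_i)(H_i+\alpha_i)^{-1}$ is defined, and
$$W_i=(W+\xi_i)H_i^{-1}+\zeta_i,\qquad |\zeta_i|\le2|\chi_i|+2|\alpha_i|(w+|\xi_i|).$$
Set $\zeta_i=0$ off $\mathcal G_i$. Since $sm^{-1/2}=b\le a$, Hölder's inequality and (13) show that, on $\mathcal G_{i-3}$,
$$\mathbb E[|\zeta_i|^{2p}\mid\mathcal F_{i-1}]^{1/(2p)}\lesssim\big[a(1+w)^2+sw(1+w)\big]\mathbf 1\{w\le a^{-1/4}\}.\tag{14}$$

**Step 3: The linear part.** On the whole probability space, define
$$\Xi_i=(\Xi_{i-3}+\xi_i)H_i^{-1},\qquad \rho_i=\rho_{i-3}H_i^{-1}+\zeta_i,$$
with $\Xi_i=0$ and $\rho_i=W_0$ for $i\le0$. Then $\widetilde W_i:=\Xi_i+\rho_i$ equals $W_i$ on $\mathcal G_i$. All these objects depend on one chain only.

Unroll the recursion for $\Xi_i$. Independence of the batches, (11) and (12) give
$$\|\Xi_i\|_{2p}\lesssim m^{-1/2},\qquad \|M^\top\Xi_i\|_p\lesssim s|M|.$$
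Each $\xi_i$ has mean zero given all factors and all other batches. If $j'\le j$ is the last index in the chain of $i$, it follows that
$$\mathbb E[\Xi_i\mid\mathcal F_j]=\Xi_{j'}\,\mathbb E[H_{j'+3}^{-1}H_{j'+6}^{-1}\cdots H_i^{-1}].$$
Together with (12), this proves part 3.

**Step 4: The remainder.** Similarly, for $q\le2p$,
$$\|\rho_i\|_q\le|W_0|\lambda^i+\sum_{j=1}^i\lambda^{i-j}\|\zeta_j\|_q.\tag{15}$$
The warm start gives $|W_0|\le1$. Since $s\le\sqrt a$, the right side of (14) is $O(a+a^{1/4}w)$. With $\bar w_i=m^{-1/2}+a+|W_0|\lambda^{i/2}$, we obtain
$$\|\widetilde W_i\|_{2p}\le C\bar w_i+Ca^{1/4}\sum_{j=1}^i\lambda^{i-j}\|\widetilde W_{j-3}\|_{2p}.$$
Also $\sum_{j=1}^i\lambda^{i-j}\bar w_{j-3}\lesssim\bar w_i$. For small $a_0$, induction therefore yields $\|\widetilde W_i\|_{2p}\lesssim\bar w_i\lesssim1$.

Substituting this bound into (14) gives
$$\|\zeta_j\|_p\lesssim a+s\bar w_{j-3}\lesssim a+|W_0|\lambda^{j/2}.$$
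By (15), $\|\rho_i\|_p\lesssim a+|W_0|\lambda^{i/2}$. Part 2 follows with $C_0=2/\log(1/\lambda)$.

Finally, Markov's inequality and (13) give
$$\mathbb P(\mathcal G_{i-3}\setminus\mathcal G_i)\lesssim a^{p/4}+(a+s)^p\lesssim a^{p/4}.$$
A union bound proves part 1. $\square$

### B.3 Proof of Proposition 3.1

Put $\beta=b+sa$. Then $\beta\le2a$ and $\beta\le2d^{-1/2}$. As above, $\widetilde W_i=\Xi_i+\rho_i$.

**Step 1: Products between chains.** For $j\ge i_0-2$ and $i-j\in\{1,2\}$, put $D=\bar V_i-\bar V_j$ and define
$$E_{j,i}=\bar V_j^\top\bar V_i-I-D^\top\widetilde W_i+\widetilde W_j^\top D+\widetilde W_j^\top\widetilde W_i.$$
This equals $G_j^\top G_i-I$ on $\mathcal G_i\cap\mathcal G_j$. The terms containing a factor $\Xi$ sum to
$$X_{j,i}=\Xi_j^\top(\Xi_i+\rho_i+D)+(\rho_j-D)^\top\Xi_i.$$
In each product, the two factors belong to independent chains. Lemmas 2.3 and B.2 therefore give
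$$\|X_{j,i}\|_p\lesssim s(m^{-1/2}+a)=\beta,\qquad \|E_{j,i}-X_{j,i}\|_{p/2}\lesssim a^2.\tag{16}$$

The conditional expectation of each product, given any $\mathcal F_j$, is the product of the conditional expectations. These are again independent. With $X_i=\operatorname{skew}X_{i-1,i}$, part 3 of Lemma 2.3 yields
$$\|\mathbb E[X_i\mid\mathcal F_j]\|_p\lesssim\lambda^{i-j}\beta\qquad(i>j\ge i_0).\tag{17}$$

Let $\nu_i=\max\{|E_{i-1,i}|,|E_{i-2,i}|,|E_{i-2,i-1}|\}$, so that $\|\nu_i\|_{p/2}\lesssim a^2+\beta\lesssim a$. Define
$$\mathcal E_i=\bigcap_{j\le i}\mathcal G_j\cap\bigcap_{i_0\le j\le i}\{\nu_j\le1/100\}.$$
Lemma 2.3 and Markov's inequality prove (5).

**Step 2: The corrected basis.** Work on $\mathcal E_i$, and substitute $Q_j=G_jP_j$ in $C_i$. The factors $P_{i-1}$ and $P_{i-2}$ cancel, leaving $C_i=P_i^\top\Gamma_iP_i$ with
$$\Gamma_i=\operatorname{sym}\big[(I+E_{i-1,i})^\top(I+E_{i-2,i-1})^{-1}(I+E_{i-2,i})\big].$$
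Since $|\Gamma_i-I|\le4\nu_i$, the matrix $C_i$ is positive definite. Moreover, $\Gamma_i^{1/2}P_iC_i^{-1/2}$ is orthogonal. Hence
$$Z_i=G_i\Gamma_i^{-1/2}R_i^\top\tag{18}$$
defines an orthogonal matrix $R_i$. If $Q_0=V_0$, this also holds at $i=0$ with $\Gamma_0=R_0=I$.

For $t\in I_{i+1}$, we have
$$R_i^\top\hat f_t=\Gamma_i^{-1/2}\big(G_i^\top V_tf_t+d^{-1/2}G_i^\top u_t\big),$$
$$G_i^\top V_t-I=\bar V_i^\top V_t-I+(\Xi_i+\rho_i)^\top(V_t-\bar V_i).$$
The last expression has $L^p$ norm $O(a^2+sa)$. Since $u_t$ is independent of $\mathcal F_i$, we also have $\|G_i^\top u_t\mathbf 1_{\mathcal E_i}\|_p\lesssim1$. Combining these bounds with $|\Gamma_i^{-1/2}-I|\lesssim\nu_i$ proves (6).

**Step 3: One alignment.** Let $i>i_0$. On $\mathcal E_i$, (18) gives
$$Z_{i-1}^\top Z_i=R_{i-1}B_iR_i^\top,\qquad B_i=\Gamma_{i-1}^{-1/2}(I+E_{i-1,i})\Gamma_i^{-1/2}.$$
The alignment makes this invertible matrix symmetric positive definite. Therefore $R_i=R_{i-1}\operatorname{polar}(B_i)$.

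For $|A|\le1/2$, we have $\operatorname{polar}(I+A)=I+\operatorname{skew}A+O(|A|^2)$. The two matrices $\Gamma^{-1/2}$ are symmetric, so they contribute nothing at first order:
$$|\operatorname{polar}(B_i)-I-\operatorname{skew}E_{i-1,i}|\lesssim\nu_i^2+\nu_{i-1}^2.$$

Off $\mathcal E_{i_0}$, set $R_{i_0}=I$. Off $\mathcal E_i$ with $i>i_0$, set $R_i=R_{i-1}\exp(\operatorname{skew}E_{i-1,i})$. The same expansion then holds everywhere, and (16) gives
$$\|R_i-R_{i-1}-R_{i-1}X_i\|_{p/4}\lesssim a^2,\qquad \|R_i-R_{i-1}\|_{p/4}\lesssim a.\tag{19}$$

**Step 4: Summing the alignments.** Let $U_j=\sum_{i>j}\mathbb E[X_i\mid\mathcal F_j]$. By (17), $\|U_j\|_p\lesssim\beta$. The matrices $M_j=X_j+U_j-U_{j-1}$ are martingale differences with $\|M_j\|_p\lesssim\beta$. Summing over $i<j\le i+n$,
$$\sum_jR_{j-1}X_j=\sum_jR_{j-1}M_j+R_iU_i-R_{i+n}U_{i+n}+\sum_j(R_j-R_{j-1})U_j.$$
Apply Lemma B.1 to the first sum on the right, and Hölder's inequality to the last. With (19), this gives
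$$\|R_{i+n}-R_i\|_q\lesssim\sqrt n\,\beta+na^2.$$
Since $\sqrt n\,sa\le s^2+na^2\le b+na^2$, we obtain (7). $\square$

### B.4 Proof of Theorem 3.4

Write $\epsilon=\epsilon_\ell$, $N=N_\ell$ and $n=1+N/m$. Both errors are bounded, so we may assume that $\epsilon$ is below a small constant.

**Step 1: The moving target.** By (9), $d^{-1/2}+\Psi(N)\le5\epsilon$. Lemma B.3 gives $na^2+\sqrt n\,b\lesssim\epsilon$, and in particular $a\le a_0$. Apply Proposition 3.1 with $q=4$ and exponent $2\gamma+6$. For $t\in I_{i+1}$, write $R(t)=R_i$ and $\mathbf 1_t=\mathbf 1_{\mathcal E_i}$.

Put $N'=\ell\lceil2/(\mu\eta)\rceil\lesssim N$. For $t_1>mi_0$ and $t_1\le t\le t_1+N'$, (6) and (7) imply
$$\|R(t)-R(t_1)\|_4+\|(\hat f_t-R(t_1)f_t)\mathbf 1_t\|_4\lesssim\epsilon.\tag{20}$$
Strong convexity, the optimality conditions on $\Theta$ and Assumption 3.3 give
$$\mu|\theta^*(R)-\theta^*(R')|\le|\nabla L(\theta^*(R');R)-\nabla L(\theta^*(R');R')|\lesssim|R-R'|.\tag{21}$$

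**Step 2: Contraction on one window.** Fix the target $\theta^\circ=\theta^*(R(t_1))$, and put $z_t=\mathbb E|\theta_t-\theta^\circ|^2\mathbf 1_t$. This quantity does not increase at unlabeled steps.

At a labeled step, $\nabla_\theta l(\theta_t;R(t_1)f_t,y_t)$ has conditional mean $\nabla L(\theta_t;R(t_1))$. The inner product of this mean with $\theta_t-\theta^\circ$ is at least $\mu|\theta_t-\theta^\circ|^2$. On $\{\mathbf 1_t=1\}$, Assumption 3.3 and (20) show that the gradient actually used differs from this one by $O(\epsilon)$ in $L^2$, and has $L^2$ norm $O(1)$. Since projection is nonexpansive and $\eta=\epsilon^2$,
$$z_{t+1}\le(1-2\mu\eta)z_t+C\eta\epsilon\sqrt{z_t}+C\eta^2\le(1-\mu\eta)z_t+C'\eta\epsilon^2.$$
The window contains $N'/\ell$ labeled steps. Hence $z_{t_1+N'}\le e^{-2}z_{t_1}+C\epsilon^2$.

**Step 3: Solving the recursion.** Let $J_t=\|(\theta_t-\theta^*(R(t)))\mathbf 1_t\|_2$. Step 2, (20) and (21) give
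$$J_{t_1+N'}\le J_{t_1}/2+C\epsilon.$$
Set $T_0=mi_0+1+N'\lceil\log_2(1/\epsilon)\rceil$. Since $\Theta$ is bounded, $J_t\lesssim\epsilon$ for all $t\ge T_0$. The inequalities $1/a\le m\sqrt d$, $m\lesssim N$ and $1/\epsilon\le\sqrt d$ show that $T_0\lesssim N\log(Nd)$.

For $t\le T_0+N\epsilon^{-\gamma}$, (5) gives
$$\mathbb P(\mathbf 1_t=0)\lesssim(i_0+n\epsilon^{-\gamma})a^{2\gamma+6}\lesssim\epsilon^2,$$
where we used $i_0a\lesssim1$ and $na^2\lesssim\epsilon$. We can therefore remove the indicators from both bounded errors. $\square$

### B.5 Proof of Corollary 3.6

We may assume that $\epsilon=d^{-1/2}+\Psi(T)$ is small. Apply Lemma B.3 with $N=T$, and Proposition 3.1 with $\gamma=2q$. Since $R_0=I$, (6) and (7) bound the error on the good event by $C\epsilon$. By (5), the complementary event has probability at most $Cna^{2q}\le C(na^2)^q\lesssim\epsilon^q$. $\square$

### B.6 Proof of Theorem 4.1

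For the lower bounds, take $V_0=[e_1,\ldots,e_k]$, $\theta=e_1$ and $f_t\sim\mathcal N(0,I)$. The *static model* has $V_t=V_0$ and $u_t\sim\mathcal N(0,I)$. Let $J=e_2e_1^\top-e_1e_2^\top\in\mathbb R^{k\times k}$.

**Lemma B.4 (Hidden rotations).** There is a constant $c_1\in(0,1)$ with the following property. Let $N\ge1$ be an integer with $\Psi(N)\ge4d^{-1/2}$, and let $0<\vartheta\le c_1(1\wedge\Psi(N))$. Then there is a finite mixture of Gaussian models, each starting at $V_0$ and satisfying Assumptions 2.1 and 2.2, such that:

1. $V_N=V_0e^{\vartheta J}$, and $|V_0^\top V_t-I|\le9\vartheta$ for $t\le N$.
2. The law of $(x_1,\ldots,x_N)$ is within total variation distance $1/8$ of its static law.

*Proof.* **Step 1: Loops without spin.** Choose a period $0<h\le N$ and a radius $0<r\le r_0$, where $r_0\le1\wedge\delta h/(2\pi)$. For a unit vector $w\perp V_0$, put
$$v=e_1\cos r-w\sin r,\qquad \Omega_w=e_2v^\top-ve_2^\top\in\mathbb R^{d\times d}.$$
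Then $e^{2\pi\Omega_w}=I$ and $\Omega_wV_0=(\cos r)V_0J+(\sin r)we_2^\top$.

Let $n=\lfloor N/h\rfloor$, and choose directions $w_1,\ldots,w_n$. On the $j$-th period, set
$$V_t=e^{\phi\Omega_{w_j}}\,V_0\,e^{-\phi(\cos r)J},\qquad \phi=2\pi t/h.$$
Keep the path constant after time $nh$. It is continuous, and on the $j$-th period
$$\dot V_t=\frac{2\pi\sin r}h\,e^{\phi\Omega_{w_j}}\,w_je_2^\top\,e^{-\phi(\cos r)J}.$$
Thus $|\dot V_t|\le\delta$ and $V_t^\top\dot V_t=0$.

At the end of period $j$, we have $V_{jh}=V_0e^{\vartheta_jJ}$ with $\vartheta_j=2\pi j(1-\cos r)$. Now $n\ge N/(2h)$ and $1-\cos r\ge0.45r^2$. By varying $r$, we can therefore make the final angle equal to any
$$0<\vartheta\le Nr_0^2/h.\tag{22}$$

Within period $j$, the path $\widetilde V_t=V_te^{-\vartheta_{j-1}J}$ starts at $V_0$, has no spin, and has speed at most $2\pi r/h$. Lemma B.2 gives $|\widetilde V_t-V_0|\le2\pi r$ and
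$$\widetilde V_t=V_0(I+F_t)+w_jc_t^\top,\qquad |F_t|\le2\pi^2r^2,\qquad |c_t|\le2\pi r.\tag{23}$$
Here $F_t$ and $c_t$ do not depend on $w_j$, because $\Omega_w$ has a fixed matrix in the orthonormal system $(e_1,\ldots,e_k,w)$. Since $\vartheta\ge2.8r^2$, part 1 follows. The factors are rotation invariant, so replacing $V_t$ by $\widetilde V_t$ does not change the law of the covariates.

**Step 2: Three exactly invisible constructions.** One of the four terms of $\Psi(N)$ is largest, and it is at least $\Psi(N)/4\ge d^{-1/2}$.

If it is $N\omega$, take $V_t=V_0e^{\vartheta tJ/N}$ instead of loops. Part 1 holds, and the covariates have the static law.

If it is $N\delta^2$, take $h=1$ and $r_0=\delta/(2\pi)$. The subspace equals that of $V_0$ at every integer time, so the law is static. The bound in (22) is $N\delta^2/(4\pi^2)$.

If it is $N\tau\delta/d$, take $r_0=\tau/(8\pi K^4d)$ and $h=2\pi r_0/\delta$. The inequality $N\tau\delta/d\ge d^{-1/2}$ implies $h\le N$. Set
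$$\operatorname{Cov}(u_t)=I+d\,(V_0V_0^\top-V_tV_t^\top).$$
This is within $4\pi dr_0\le\tau\wedge\frac12$ of $I$, so Assumption 2.2 holds. The covariance of $x_t$ is exactly the static one. The bound in (22) has order $N\tau\delta/d$.

**Step 3: Loops in random directions.** Suppose the largest term is $(N^4\delta^6/d)^{1/5}$. With $h_*=(N\delta^4d)^{-1/5}$, it equals
$$N\delta^2h_*=\sqrt{N/(dh_*^3)}.$$
It is at least $N\delta^2$ and at least $d^{-1/2}$, so $1\le h_*\le N$. Take $h=\lfloor h_*\rfloor$ and $r_0=c(1\wedge\delta h)$ for a small constant $c$. The bound in (22) is then at least $c^2(1\wedge N\delta^2h)$, as required.

Use white noise. Draw the $w_j$ independently, with first $k$ coordinates zero and remaining coordinates independent uniform signs times $(d-k)^{-1/2}$.

Work with $\widetilde V_t$, taken equal to $V_0$ after time $nh$, and condition on the factors. Relative to the static model, the data are shifted by $z_w=(\sqrt d(\widetilde V_t-V_0)f_t)_{t\le N}$. Let $Y_j$ be the sum of $|f_t|^2$ over period $j$. By (23),
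$$\langle z_w,z_{w'}\rangle=\sum_{j=1}^n\big(p_j+p_j'\langle w_j,w_j'\rangle\big),\qquad 0\le p_j\lesssim dr^4Y_j,\quad 0\le p_j'\lesssim dr^2Y_j,$$
where $p_j,p_j'$ do not depend on the directions.

For a Gaussian location mixture, $1+\chi^2=\mathbb E\exp\langle z_w,z_{w'}\rangle$, with $w'$ an independent copy of $w$. Also, since $d\ge2k$,
$$\mathbb Ee^{x\langle w_j,w_j'\rangle}=\cosh\big(x/(d-k)\big)^{d-k}\le e^{x^2/d}.$$
The conditional Kullback–Leibler divergence is at most $\log(1+\chi^2)$. Averaging over the factors and using convexity,
$$\mathrm{KL}\lesssim dr^4\sum_{j=1}^n\mathbb E(Y_j+Y_j^2)\lesssim dr^4Nh\le c^4N\delta^4dh^5\le c^4.$$
For small $c$, Pinsker's inequality proves part 2. $\square$

We now prove the theorem.

**Step 1: The noise floor.** In the static model, the conditional law of $e_1^\top f_T$ given the observations is Gaussian with variance $1/(d+1)$. Both minimax risks are therefore at least $cd^{-1/2}$.

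**Step 2: From a hidden rotation to prediction error.** Let $\mathbb P_0$ be the static model. Let $\mathbb P_1$ be static until time $T-N$ and then follow Lemma B.4. Suppose this last window contains $n_y$ observed labels, and that
$$\vartheta\ge C_2d^{-1/2},\qquad \sqrt{n_y}\,\vartheta\le c_2,\tag{24}$$
for a large constant $C_2\ge4$ and a small constant $c_2$. We show that the risk is at least $c\vartheta$.

Put $g_t=d^{-1/2}V_0^\top x_t$. Under both models, $\|g_t-f_t\|_2\lesssim\vartheta$. Replace each label in the window by $e_1^\top g_t+\varepsilon_t$. Conditionally on the path, factors and covariates, this shifts a standard Gaussian vector by an expected length $O(\sqrt{n_y}\,\vartheta)$. It therefore changes either law by at most $Cc_2$ in total variation.

After the replacement, the labels have the same conditional law given the covariates in both models. The data before the window are independent of it and have a common law. Lemma B.4 thus bounds the total variation distance between the original observations by $1/8+2Cc_2\le1/4$.

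Define the observable quantities $\psi_0=e_1^\top g_T$ and $\psi_1=e_1^\top e^{-\vartheta J}g_T$. Under $\mathbb P_j$, we have $\|\psi_j-e_1^\top f_T\|_2\lesssim d^{-1/2}$. For large $C_2$,
$$\mathbb P_j(|\psi_j-e_1^\top f_T|>\vartheta/16)\le1/8.\tag{25}$$
Under $\mathbb P_0$, the difference $\psi_0-\psi_1$ is centered Gaussian with standard deviation at least $2\sin(\vartheta/2)\ge0.9\vartheta$. Its absolute value exceeds $\vartheta/4$ with probability at least $3/4$. Consequently, every estimator satisfies
$$\mathbb P_0(|\hat\psi-\psi_0|>\vartheta/8)+\mathbb P_1(|\hat\psi-\psi_1|>\vartheta/8)\ge\tfrac34-\tfrac14.$$
By (25), under one of the two laws the prediction error exceeds $\vartheta/16$ with probability at least $1/8$. If that law is the mixture, the same holds for one of its components.

**Step 3: Choosing the window.** Without labels, take $N=T$ and $\vartheta=c_1(1\wedge\Psi(T))$. If $\vartheta<C_2d^{-1/2}$, Step 1 suffices. Otherwise $\Psi(T)\ge4d^{-1/2}$ and Step 2 applies. This proves the lower bound on $\mathfrak R_\infty(T)$.

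With labels, write $\epsilon=\epsilon_\ell$ and $N=N_\ell$. Step 1 suffices unless $\epsilon\ge C_3d^{-1/2}$ for a large constant $C_3$. In that case, one of the two drift terms in (9) is at least $\epsilon/3$, and substitution gives $\Psi(N)\ge\epsilon/27$. Also $n_y\le N/\ell+1\le3/\epsilon^2$. Take $\vartheta=c\epsilon$, choosing first $c$ small and then $C_3$ large. The conditions of Lemma B.4 and (24) hold, so $\mathfrak R_\ell(T)\gtrsim\epsilon$.

**Step 4: Upper bounds.** Corollary 3.6 bounds $\mathfrak R_\infty(T)$ using $\hat\psi=\theta^\top\hat f_T$.

For $\mathfrak R_\ell(T)$, we may assume that $\epsilon=\epsilon_\ell$ is small. Use least squares on the unit ball, for which $\theta^*(R)=R\theta$. Start Algorithm 1 at time $t_0=T-T_0$. Take $Q_0$ to be the leading $k$ eigenvectors of
$$\hat A=\frac1{m'd}\sum_{t_0-m'<t\le t_0}x_tx_t^\top,\qquad m'=\lceil1/\epsilon\rceil.$$
Since $\mathbb E|x_t|^4\lesssim d^2$, independence bounds the expected squared Frobenius norm of $\hat A-\mathbb E\hat A$ by $C\epsilon$. Since $\delta^2\le\epsilon^3$,
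$$\big|\mathbb E\hat A-V_{t_0}\mathbb E[ff^\top]V_{t_0}^\top\big|\lesssim\delta m'+1/d\lesssim\sqrt\epsilon.$$
The Davis–Kahan theorem bounds the distance between leading eigenspaces by a constant times the perturbation norm divided by the population eigengap (Yu et al., 2015, Theorem 2). Here the gap is at least $1/K$. Hence $Q_0$ is a warm start with probability $1-O(\epsilon)$, independently of the later data.

Condition on such a $Q_0$, and predict $\hat\psi=\theta_T^\top\hat f_T$. Then
$$|\hat\psi-\theta^\top f_T|\le|\hat f_T-R(T)f_T|+|\theta_T-R(T)\theta|\,|f_T|.$$
Theorem 3.4 and the Cauchy–Schwarz inequality bound the expected truncated loss by $C\epsilon$. $\square$
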